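# On the Limits of Fast Matrix Fisher Filtering with Additional States: A Modulo-Four Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract—** The fast attitude filter of Wang, Gui and Zhong rests on three properties of the matrix Fisher distribution (MFD): products of MFDs are MFDs, their modes solve Wahba's problem, and every covariance (inverse Hessian at the mode) can be matched. This paper determines when these properties can be kept on $SO(3)\times\mathbb R^m$. We consider all classes of smooth positive densities, vanishing at infinity, that are closed under products, can place their mode at any state, and yield the attitude estimate through Wahba's problem. The last condition is automatic if the densities stay unimodal under vector measurement updates. Some such class matches every covariance if and only if $m$ is divisible by four. For every other $m$, fusing direct state measurements within any such class can have a linearized mean squared error of at least $c_m\chi$ times the optimum, where $\chi$ is the condition number of the noise. This order is sharp. For poses, a class with strongly log-concave position conditionals has at most three free attitude–position regression coefficients out of nine, and three are attained. On $SE_n(3)$, the known conjugate distributions form the largest frame-independent class that has a nondegenerate mode.

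## I. Introduction

Attitude is seldom estimated alone. Navigation systems also carry position, velocity and sensor parameters, and their accuracy depends on the correlations between these states and the attitude. It is therefore useful to know which advantages of an attitude filter survive when states are added.

Lee [1] developed Bayesian attitude filtering with the matrix Fisher distribution (MFD). Wang, Gui and Zhong [2] then obtained a closed-form filter. It computes the covariances of the prior and the measurement by linearization, converts each into an MFD, multiplies the two densities, and reads the estimate from one singular value decomposition (SVD). No part of a covariance is lost in the conversion. The SVD solves Wahba's problem globally, which is the basis of the stability proof in [2].

Known distributions for larger states keep only some of these properties. The matrix Fisher–Gaussian distribution [3] represents general correlations, but it is not closed under products, and the pose update in [4] uses it through a local approximation. The Bayesian conjugate distributions (BCDs) of [5] on the extended pose group $SE_n(3)$ are closed under products and have closed-form modes. However, their position covariance given the attitude is isotropic, and their correlations are those of a lever arm. Similarly, pose registration loses its usual closed-form solution when scalar weights are replaced by matrices [6]. A Bingham-type distribution exists for planar poses [7]. These results concern particular formulas, and they leave open whether a better choice could retain everything that the MFD offers.

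This paper answers that question for *Wahba classes* on $SO(3)\times\mathbb R^m$ (Definition II.1). These are classes of densities that are closed under products, can place their mode anywhere, and reduce to an MFD when the additional states are maximized out. They need not be finite-dimensional. Section III shows that the third requirement follows from unimodality under vector measurement updates. The main results are as follows.

- Some Wahba class matches every covariance if and only if $4\mid m$. Otherwise no Wahba class matches even an open set of covariances at a single mode. This excludes poses ($m=3$) and poses with velocity ($m=6$).
- If $4\nmid m$, the worst-case linearized error of fusing direct state measurements within a Wahba class exceeds the optimum by a factor proportional to the condition number of the noise.
- For $m\le3$, the largest number of free correlation parameters is determined under a convexity assumption. On $SE_n(3)$, every frame-independent Wahba class with a nondegenerate mode consists of BCDs.

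The first two results are proved in Section IV, and the third is presented in Section V. Section VI concludes.

The obstruction is obtained by reduction to a theorem of Hopf [8]. Theorem III.1(a) is a one-sided, nonsmooth relative of Kuiper's dimension bound for embeddings with the two-piece property [9], [10]. The construction for $4\mid m$ carries the dual quaternion idea of [7] from the plane to space. To our knowledge, the obstruction, the error bound and the two pose theorems are new.

## II. Preliminaries

### A. Notations and Some Facts

Write $u^\wedge v=u\times v$. The unit sphere of $\mathbb R^{r+1}$ is $\mathbb S^r$, and $\mathrm{Sym}_d$ is the space of symmetric $d\times d$ matrices. Following [2], for $M\in SO(3)$ and $w\in\mathbb S^2$ let
$$\mathcal S_M(w)=\{M\exp(\theta w^\wedge):\theta\in[-\pi,\pi)\}.$$
We call these sets *circles*. The negative logarithms of unnormalized MFDs form the vector space
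$$\mathcal Q=\{R\mapsto c-\operatorname{tr}(F^TR):\ c\in\mathbb R,\ F\in\mathbb R^{3\times3}\}.$$
In terms of a unit quaternion $q$ of $R$, this is the space of quadratic forms in $q$ [11], and circles are the images of great circles. The following facts result.

- **(Q1)** $\mathcal Q$ is closed under pointwise limits. An element that vanishes on a nonempty open set is zero.
- **(Q2)** The restrictions of $\mathcal Q$ to a circle are the functions $c+a\cos\theta+b\sin\theta$. Hence a nonnegative element with two zeros on a circle vanishes on that circle.
- **(Q3)** Every circle is the zero set of a nonnegative element of $\mathcal Q$.
- **(Q4)** Elements of $\mathcal Q$ have connected sublevel sets, since by (Q2) they are monotone along shortest arcs from a minimizer.

We use two topological theorems. The Borsuk–Ulam theorem states that there is no continuous odd map $\mathbb S^r\to\mathbb S^{r'}$ with $r'<r$. Hopf's theorem [8] states that if a continuous map $\mathbb S^{r-1}\times\mathbb S^{s-1}\to\mathbb S^{l-1}$ is odd in each argument, then
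$$\binom lk\ \text{ is even whenever }\ l-r<k<s.\tag{1}$$

### B. Distributions on $SO(3)\times\mathbb R^m$

A state is $x=(R,y)$, and its dimension is $d=m+3$. A *potential* is a smooth function $f(R,y)$ whose sublevel sets $\{f\le c\}$ are compact. It represents the unnormalized density $e^{-f}$, so Bayes' rule adds potentials. A potential is *unimodal* if all its sublevel sets are connected. Its *profile* is the continuous function
$$\bar f(R)=\min_y f(R,y).$$

We say that $f$ has the *regular mode* $\hat x=(\hat R,\hat y)$ if $\hat x$ is its unique global minimizer and its Hessian there is positive definite. In the coordinates $(\hat R\exp(\xi^\wedge),\hat y+\eta)$, this Hessian is the *information matrix* $H$, and we write
$$H=\begin{bmatrix}B&C^T\\ C&A\end{bmatrix},\qquad D=-A^{-1}C\in\mathbb R^{m\times3}.\tag{2}$$
As in [2], the associated covariance is $P=H^{-1}$. Then $D=P_{\eta\xi}P_{\xi\xi}^{-1}$ is the *regression matrix* of the additional states on the attitude.

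### C. Fusion Models

**Definition II.1.** A set $\mathcal F$ of potentials is a *Wahba class* if

- **(W1)** $f+g\in\mathcal F$ for all $f,g\in\mathcal F$;
- **(W2)** every state is the unique minimizer of some member;
- **(W3)** $\bar f\in\mathcal Q$ for every member $f$.

The set of information matrices of members with regular mode $\hat x$ is denoted by $\mathcal H(\hat x)$.

Condition (W3) says that eliminating $y$ leaves Wahba's problem. For $m=0$, the filter of [2] uses the class $\mathcal Q$, for which $\mathcal H(\hat x)$ contains every positive definite matrix.

The positive linear combinations of members again form a Wahba class. Indeed, the profile of $\sum t_if_i$ lies in $\mathcal Q$ for rational $t_i>0$. It is concave, hence continuous, in $t$, so (Q1) applies. In the proofs of all restrictions below, we enlarge $\mathcal F$ to contain these combinations.

## III. Rigidity Caused by Wahba-Type Fusion

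### A. Unimodality forces the Wahba-type update

Consider the vector measurements $\tilde b^i=R^Te_i+v^i$, $i=1,2,3$, with independent isotropic Gaussian noises. Their likelihood is proportional to $\exp\operatorname{tr}(F^TR)$, and every $F$ occurs for some data. Thus a vector measurement update can add any element of $\mathcal Q$ to a potential, up to a constant.

**Theorem III.1.** Let a set $\mathcal F$ of potentials satisfy (W1). Then (W3) holds under either of the following conditions:

(a) $f+\phi$ is unimodal for all $f\in\mathcal F$ and $\phi\in\mathcal Q$;

(b) for every $f\in\mathcal F$, the marginal $\int e^{-f(R,y)}dy$ is proportional to an MFD density.

*Proof.* (a) Let $h=\bar f$. For $\phi\in\mathcal Q$, the set $\{h+\phi\le c\}$ is the projection of $\{f+\phi\le c\}$, so it is compact and connected. Fix a circle $\mathcal S$, and let $\psi\ge0$ be given by (Q3). As $k\to\infty$, the sets $\{h+\phi+k\psi\le c\}$ decrease to
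$$\mathcal S\cap\{h+\phi\le c\}.\tag{3}$$
A decreasing intersection of compact connected sets is connected, so (3) is connected.

Take four points $\theta_1,\dots,\theta_4$ of $\mathcal S$ in cyclic order. A nonzero function $c+a\cos\theta+b\sin\theta$ has at most two zeros. Hence the values of these functions at the four points form a three-dimensional space that does not contain $(-1,1,-1,1)$. There are therefore $\phi\in\mathcal Q$ and $e\in\mathbb R$ with $(h+\phi)(\theta_i)=(-1)^ie$.

If $e\ne0$, the set (3) with $c=-|e|$ contains two of the points and omits the two that separate them. This is impossible, so $e=0$. Fixing three points and varying the fourth shows that $h$ has the form in (Q2) on $\mathcal S$.

Consequently, the continuous function $q\mapsto|q|^2h(R(q/|q|))$ is a quadratic form on every plane through the origin of $\mathbb R^4$. It satisfies the parallelogram identity, so by polarization it is a quadratic form on $\mathbb R^4$. Thus $h\in\mathcal Q$.

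(b) Since $kf\in\mathcal F$, the function $-k^{-1}\log\int e^{-kf(R,y)}dy$ lies in $\mathcal Q$. It converges to $\bar f(R)$, because the $L^k$ norms of $e^{-f(R,\cdot)}$ converge to its maximum. Now apply (Q1). ∎

**Remark III.1.** Part (a) uses only continuity and applies to a single potential. For $m=0$, it shows that the MFDs are the only positive continuous densities on $SO(3)$ that stay unimodal under all vector measurement updates. In particular, no concentrated Gaussian distribution does.

### B. Conditional modes on circles

**Lemma III.1.** Let a member $f$ of a Wahba class have a regular mode $(\hat R,\hat y)$. Then $f(R,\cdot)$ has a unique minimizer $s_f(R)$ for every $R\in SO(3)$. The map $s_f$ is continuous, and its derivative at $\hat R$ is $D$. If members $f_1,\dots,f_N$ share a regular mode, then $s_{\sum t_if_i}(R)$ is jointly continuous in $t\in(0,\infty)^N$ and $R$.

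*Proof.* Let $Z(R)$ be the compact set of minimizers of $f(R,\cdot)$. For $R$ near $\hat R$, this set lies in a small ball around $\hat y$ on which $f(R,\cdot)$ is strictly convex. It is therefore a single point, and the implicit function theorem gives the derivative $-A^{-1}C$ at $\hat R$.

For any member $g$ and any $R$,
$$Lg(R):=\min_{y\in Z(R)}g(R,y)=\lim_{k\to\infty}\big[\overline{kf+g}(R)-k\bar f(R)\big].\tag{4}$$
To verify (4), note that the bracket is the minimum over $y$ of $k(f-\bar f)+g$, which is at most $Lg(R)$. Its minimizers stay in a compact sublevel set of $g$, and their limit points lie in $Z(R)$.

By (4) and (Q1), $Lg\in\mathcal Q$. For members $g,g'$, the function $L(g+g')-Lg-Lg'$ vanishes near $\hat R$, so it vanishes everywhere. Suppose that $Z(R)$ contains two points $y\ne y'$. By (W2), choose $g$ and $g'$ with unique minimizers $(R,y)$ and $(R,y')$. Then $L(g+g')(R)>Lg(R)+Lg'(R)$, a contradiction.

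Finally, the minimizers stay in a compact set when $(t,R)$ does, and limits of minimizers are minimizers. Uniqueness then gives both continuity claims. ∎

**Lemma III.2.** Let members $f,g$ of a Wahba class have regular modes. If $s_f=s_g$ at two distinct points of a circle, then $s_f=s_g$ on that circle.

*Proof.* The function $\overline{f+g}-\bar f-\bar g$ belongs to $\mathcal Q$ and is nonnegative. It vanishes exactly where $s_f=s_g$. Apply (Q2). ∎

Suppose that $f$ and $g$ share the regular mode $(\hat R,\hat y)$. Then $s_f(\hat R)=s_g(\hat R)$, so a second agreement on $\mathcal S_{\hat R}(w)$ forces equal derivatives along $w$. Writing $R_w=\hat R\exp(\pi w^\wedge)$, we obtain
$$D_fw\ne D_gw\quad\Longrightarrow\quad s_f(R_w)\ne s_g(R_w).\tag{5}$$
A difference between two covariances, however small, must therefore remain visible after a half-turn.

### C. Numerical example

Let $m=3$ and $R=\exp(\theta w^\wedge)$. The potentials
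$$f_1=\operatorname{tr}(I_3-R)+\tfrac12|y|^2,\qquad f_2=\operatorname{tr}(I_3-R)+\tfrac12|y-8\sin\theta\,w|^2$$
define unimodal matrix Fisher–Gaussian densities with the same mode. The profile of their sum is $4(1-\cos\theta)+16\sin^2\theta$. It equals $0$, $20$ and $8$ at $\theta=0$, $\pi/2$ and $\pi$, so the product density is not unimodal.

Now let $m=4$ and replace $8\sin\theta\,w$ by $8(\sin\theta\,w,\,1-\cos\theta)$. The original blocks of both covariances are unchanged, but the profile of the sum becomes $36(1-\cos\theta)\in\mathcal Q$. The next section shows that the fourth coordinate is essential for matching all covariances.

## IV. Wahba-Type Fusion with Arbitrary Covariances

### A. The obstruction

**Theorem IV.1.** Suppose that $4\nmid m$. For every Wahba class on $SO(3)\times\mathbb R^m$ and every state $\hat x$, the set $\mathcal H(\hat x)$ lies in a proper linear subspace of $\mathrm{Sym}_d$.

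*Proof.* Otherwise there are members $f_1,\dots,f_N$ with regular mode $\hat x$ whose information matrices form a basis of $\mathrm{Sym}_d$. For $t\in(0,\infty)^N$, the member $f_t=\sum t_if_i$ has regular mode $\hat x$. Its information matrix is an invertible linear function of $t$. Let $A_0,B_0,C_0,D_0$ be the matrices (2) for $t=(1,\dots,1)$.

Fix a small $\varepsilon>0$. For every $E\in\mathbb R^{m\times3}$ with $\|E\|_F\le1$, there is a positive vector $t(E)$, affine in $E$, for which the blocks are $A_0$, $B_0$ and $C_0-\varepsilon A_0E$. The regression matrix of $f_{t(E)}$ is then $D_0+\varepsilon E$. Denote its conditional mode by $s(E,R)$, and define
$$G(w,v)=s(vw^T,R_w)-s(-vw^T,R_w),\qquad w\in\mathbb S^2,\ v\in\mathbb S^{m-1}.\tag{6}$$

The map $G$ is continuous by Lemma III.1. The two regression matrices in (6) differ by $2\varepsilon vw^T$, which sends $w$ to $2\varepsilon v\ne0$. Hence $G$ has no zero, by (5). It is odd in $v$ by construction. It is also odd in $w$, because the half-turns about $w$ and $-w$ coincide.

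Thus $G/|G|:\mathbb S^2\times\mathbb S^{m-1}\to\mathbb S^{m-1}$ is odd in each argument. For $m\le2$, this contradicts the Borsuk–Ulam theorem. For $m\ge3$, condition (1) with $k=m-1$ and $k=m-2$ shows that $m$ and $m(m-1)/2$ are both even. Therefore $4\mid m$, a contradiction. ∎

### B. A construction when $m$ is divisible by four

Let $m=4k$, and regard $y$ as $k$ quaternions $y_1,\dots,y_k$. Using quaternion products, set
$$z=(q,\,y_1q,\dots,y_kq)\in\mathbb R^{4+m},\qquad f_\Omega(R,y)=z^T\Omega z.\tag{7}$$
Here $\Omega$ is symmetric, and its lower right $m\times m$ block $\Omega_{22}$ is positive definite. The value of $f_\Omega$ does not depend on the sign of $q$.

**Theorem IV.2.** The potentials (7) form a Wahba class that is closed under addition of $\mathcal Q$. All its members are unimodal. At every state $\hat x$, the set $\mathcal H(\hat x)$ consists of all positive definite matrices.

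*Proof.* For fixed $q$, the map $y\mapsto(y_jq)_j$ is a linear isometry. Hence $f_\Omega$ has compact sublevel sets, is strictly convex in $y$, and has the profile
$$\bar f_\Omega=q^T\big(\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21}\big)q\in\mathcal Q.\tag{8}$$
Adding members, or elements of $\mathcal Q$, amounts to adding matrices. A sublevel set of $f_\Omega$ is compact and projects with convex fibers onto a sublevel set of (8). The latter is connected by (Q4), so $f_\Omega$ is unimodal.

Given $\hat x$, let $T=[\hat z,\ \partial z/\partial(\xi,\eta)]$, evaluated at $\hat x$. This square matrix is invertible. Indeed, the first quaternion of $T(\lambda,\xi,\eta)$ is $\hat q(\lambda+\xi/2)$, which vanishes only if $\lambda=0$ and $\xi=0$. The remaining quaternions are then $\eta_j\hat q$.

For $H\succ0$, put $\Omega=\tfrac12T^{-T}\operatorname{diag}(0,H)\,T^{-1}$. This matrix is positive semidefinite with kernel $\mathbb R\hat z$. Since $\hat q\ne0$, we have $\Omega_{22}\succ0$. The only zero of $f_\Omega$ is $\hat x$, and the Hessian there is $H$. This proves the last claim and (W2). ∎

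Fusion in this class adds the matrices $\Omega$. The posterior mode is then obtained from (8) by one Wahba problem and one linear solve.

### C. A lower bound on the fusion error

Consider independent direct measurements of the state, with errors $\zeta_i\sim\mathcal N(0,P_i)$ in the coordinates at the true state $\hat x$. The method of [2] represents each measurement by a member centered at the measured state, and takes the mode of the product. Linearizing the stationarity condition at $\hat x$ gives the error $\sum_iK_i\zeta_i$, where
$$K_i=\Big(\sum_jH_j\Big)^{-1}H_i,\qquad H_i\in\mathcal H(\hat x).$$
The linearized mean squared error and its unconstrained optimum are
$$J=\sum_i\operatorname{tr}(K_iP_iK_i^T),\qquad J^*=\operatorname{tr}\Big[\Big(\sum_iP_i^{-1}\Big)^{-1}\Big].$$
Their ratio is unchanged when all noises are scaled down together. For $4\mid m$, Theorem IV.2 allows $H_i=P_i^{-1}$, which gives $J=J^*$.

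**Theorem IV.3.** If $4\nmid m$, there is $c_m>0$ with the following property. For every Wahba class, every state $\hat x$ and every $\chi\ge1$, there are covariances $P_1,\dots,P_d$ with eigenvalues in $[1/\chi,1]$ such that
$$J\ge c_m\chi J^*\qquad\text{for all }H_1,\dots,H_d\in\mathcal H(\hat x).$$
Conversely, for any $d$ covariances with eigenvalues in this interval, equal matrices $H_i$ give $J\le\chi J^*$.

*Proof.* By Theorem IV.1, some $\Lambda\in\mathrm{Sym}_d$ with $\|\Lambda\|_F=1$ is orthogonal to $\mathcal H(\hat x)$. Each function $O\mapsto(O^T\Lambda O)_{ii}$ is analytic and not identically zero on $SO(d)$. Hence $\max_O\min_i|(O^T\Lambda O)_{ii}|$ is positive. This quantity is continuous in $\Lambda$, so it is at least some $\gamma\in(0,1]$ that depends only on $d$.

Choose an orthonormal basis $u_1,\dots,u_d$ with $|u_i^T\Lambda u_i|\ge\gamma$. Put $\Pi_i=u_iu_i^T$ and $P_i=I-\Pi_i+\Pi_i/\chi$. Then $J^*=d/(d-1+\chi)\le d/\chi$.

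Let $H_i$ have the largest Frobenius norm among the chosen matrices, and rescale all of them so that this norm is one. Since $H_i=(\sum_jH_j)K_i$,
$$\|H_i(I-\Pi_i)\|_F^2\le d^2\|K_i(I-\Pi_i)\|_F^2\le d^2J.$$
Write $H_i=h\Pi_i+E$ with $h=u_i^TH_iu_i$. Symmetry of $H_i$ gives $\|E\|_F^2\le2d^2J$. Orthogonality to $\Lambda$ gives $\gamma h\le\|E\|_F$. Therefore
$$1=h^2+\|E\|_F^2\le4d^2J/\gamma^2,$$
which proves the bound with $c_m=\gamma^2/(4d^3)$.

Equal matrices give $K_i=I/d$ and $J\le1$, while $J^*\ge1/\chi$. This proves the converse. ∎

### D. Discussions

The loss in Theorem IV.3 can be avoided by enlarging the state. For a pose, append one dummy coordinate and use the information matrices $\operatorname{diag}(P_i^{-1},1)$ in the class (7). The gains are block diagonal, and the pose block is optimal. In this case $z$ is, up to scaling, a dual quaternion without its orthogonality constraint. Theorem IV.1 is not contradicted, since eliminating the dummy coordinate does not commute with multiplying densities. A pose with velocity needs two dummy coordinates.

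Condition (W1) marks the scope of the results. They apply when two densities that both involve $y$ are multiplied, as with pose measurements, track-to-track fusion or two-filter smoothing. They do not restrict an attitude and bias filter that only multiplies by attitude likelihoods. For any smooth $s$, the potential $\phi(R)+\frac12|y-s(R)|^2$ with $\phi\in\mathcal Q$ stays unimodal under such updates.

## V. Sharp Limits for Pose and Extended Pose

### A. The number of free correlations

The group $SE_n(3)$ consists of the pairs $(R,Y)$ with $Y=[y_1,\dots,y_n]\in\mathbb R^{3\times n}$, with product $(R,Y)(R',Y')=(RR',Y+RY')$. The BCDs of [5, Thm. 3.1] have the potentials
$$f(R,Y)=\tfrac12\operatorname{tr}\big[(Y-a-Rb)S(Y-a-Rb)^T\big]+\phi(R),\tag{9}$$
where $a,b\in\mathbb R^{3\times n}$, $S\succ0$ and $\phi\in\mathcal Q$. Expanding (9) with $R^TR=I_3$ shows that they form a Wahba class. For $n=1$, their regression matrices are $D=-\hat Rb^\wedge$, so three of the nine coefficients are free. This number is optimal.

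**Theorem V.1.** Consider a Wahba class whose members satisfy $\partial_y^2f\succ0$ everywhere, as conditionally Gaussian densities do. Fix a state $\hat x$, and consider the members with regular mode $\hat x$.

(a) If $m\le2$, they all have the same regression matrix.

(b) If $m=3$, their regression matrices lie in a semialgebraic set of dimension at most three.

*Proof.* See Appendix A. ∎

### B. Frame-independent classes

A class on $SE_n(3)$ is *frame-independent* if it is closed under composition with left and right multiplications. For $SE(3)$, these are the changes of inertial frame and body frame. The MFDs have the corresponding property on $SO(3)$ [2]. The next theorem needs no convexity. It also covers $4\mid n$, where Theorem IV.1 gives no obstruction.

**Theorem V.2.** The BCDs form a frame-independent Wahba class on $SE_n(3)$. Conversely, if a frame-independent Wahba class has a member with a regular mode, then every member has the form (9).

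*Proof.* See Appendix B. ∎

The isotropic conditional covariance in [5] is therefore forced by these requirements.

## VI. Conclusion

This paper studied how far the fusion step of the fast MFD filter extends beyond attitude. A Wahba class on $SO(3)\times\mathbb R^m$ can match all covariances exactly when $4\mid m$. In every other dimension, the worst-case loss in the linearized fusion of direct measurements grows linearly with the condition number of the noise. For poses, the BCDs are optimal in the two senses of Section V, and one dummy coordinate removes the covariance restriction. Propagation and stability of filters based on (7) were not studied. The exact number of free regression coefficients remains open for $m\ge5$ not divisible by four.

## Appendix A

Assume that $\mathcal H(\hat x)$ is nonempty, and let $\mathcal V$ be its span. Choose members $f_1,\dots,f_N$ with regular mode $\hat x$ whose information matrices form a basis of $\mathcal V$. For $t\in(0,\infty)^N$, let $f_t=\sum t_if_i$ have conditional mode $s_t$ and regression matrix $D(t)$.

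It suffices to prove that the differential of $D(t)$ has rank zero for $m\le2$ and rank at most three for $m=3$. Indeed, the map $H\mapsto D$ is rational on the convex set $\{H\in\mathcal V:H\succ0\}$. A rank bound on an open subset therefore holds throughout, and it bounds the dimension of the semialgebraic image. Rank zero makes the map constant.

*1) Variation of the conditional mode.* By the convexity assumption, $A_t(R)=\partial_y^2f_t(R,s_t(R))$ is positive definite, and $s_t(R)$ is smooth in $(t,R)$. Fix $t$ and a direction $\tau\in\mathbb R^N$. Put $g=\sum\tau_if_i$ and $v=\partial_\tau s_t$. Differentiating the stationarity condition gives $A_tv=-\nabla_yg(R,s_t(R))$. Hence
$$\partial_\tau\bar f_t=g(R,s_t(R)),\qquad \partial_\tau^2\bar f_t=-v^TA_tv.$$
The second derivative lies in $\mathcal Q$ by (Q1).

Thus $u=A_t^{1/2}v$ is smooth, $|u|^2\in\mathcal Q$ and $u(\hat R)=0$. The derivative of $u$ at $\hat R$ is $E=A_t(\hat R)^{1/2}\partial_\tau D$. Let $q=(q_0,p)$ be a unit quaternion of $\hat R^TR$, and regard $u$ as an even function of $q$. A nonnegative quadratic form that vanishes at $(1,0)$ depends only on $p$. Comparing second-order terms gives
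$$|u(q)|^2=4|Ep|^2\qquad\text{on }\mathbb S^3.\tag{A1}$$

*2) Excluded ranks.* Suppose that $E$ has rank one, so that $|Ep|=|\ell^Tp|$ for some $\ell\ne0$. By (A1), $u$ vanishes on the great sphere $\ell^Tp=0$. Hence $u/(\ell^Tp)$ extends smoothly to $\mathbb S^3$. This extension is odd and has norm two, which contradicts the Borsuk–Ulam theorem for $m\le3$.

Suppose that $E$ has rank $m$. Choose an $m$-dimensional subspace $W\subset\mathbb R^3$ on which $E$ is injective. On the closed $m$-manifold $\{q\in\mathbb S^3:p\in W\}/\{\pm1\}$, the map $u$ has exactly one zero by (A1), and this zero is nondegenerate. However, a smooth map from a closed $m$-manifold to $\mathbb R^m$ takes each regular value an even number of times [12]. This is again a contradiction.

For $m\le2$, it follows that $\partial_\tau D=0$. For $m=3$, the matrices $\partial_\tau D$ form a linear space $\mathcal L$ whose nonzero elements all have rank two.

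*3) The dimension of $\mathcal L$.* We include a proof of the classical bound $\dim\mathcal L\le3$. Suppose that $\dim\mathcal L\ge4$. Then the elements of $\mathcal L$ have no common null vector $x\ne0$. Otherwise, for $x'$ independent of $x$, some nonzero element would also annihilate $x'$ and have rank at most one. The same holds for the transposes.

After multiplying $\mathcal L$ by invertible matrices on both sides, assume that $\operatorname{diag}(1,1,0)\in\mathcal L$. Write a general element as
$$X=\begin{bmatrix}Z&b\\ c^T&e\end{bmatrix},\qquad \det X=e\det Z-c^T\operatorname{adj}(Z)\,b=0.$$
The identity $\det(X+\lambda\operatorname{diag}(1,1,0))\equiv0$ gives $e=0$ and $c^Tb=0$. The pairs $(b,c)$ thus form an isotropic subspace of a nondegenerate quadratic form on $\mathbb R^4$, which has dimension at most two.

Hence the elements with $b=c=0$ form a space of dimension at least two, and their nonzero blocks $Z_0$ are invertible. The adjugate is linear on $2\times2$ matrices, so $c^T\operatorname{adj}(Z_0)b=0$ for every $X\in\mathcal L$ and every such $Z_0$. If $b\ne0$, the vectors $\operatorname{adj}(Z_0)b$ fill $\mathbb R^2$, and then $c=0$.

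Therefore $\mathcal L$ is the union of its subspaces $\{b=0\}$ and $\{c=0\}$, and so equals one of them. Then $e_3$ is a common null vector of the elements or of their transposes, a contradiction. ∎

## Appendix B

Substituting left and right multiplications into (9) preserves its form, which proves the first claim. For the converse, let $\mathcal U$ be the group of the four diagonal rotations, acting by the conjugation $(R,Y)\mapsto(URU^T,UY)$. Translating the given member and summing over $\mathcal U$ yields a $\mathcal U$-invariant member $f_0$ with regular mode $(I_3,0)$. For any member $g$, define the $3\times3$ matrices
$$C_j(g)=\partial_\xi\nabla_{y_j}g(\exp(\xi^\wedge),0)\big|_{\xi=0}.$$

*1) Invariant members.* Let $f$ be any $\mathcal U$-invariant member with regular mode $(I_3,0)$. By uniqueness, $s_f(URU^T)=Us_f(R)$. Put $M_\theta=\exp(\theta e_1^\wedge)$. Taking $U=\operatorname{diag}(1,-1,-1)$ gives $s_f(M_\theta)=e_1\sigma(\theta)^T$ for some $\sigma(\theta)\in\mathbb R^n$. Taking $U=\operatorname{diag}(-1,1,-1)$ shows that $\sigma$ is odd.

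Translate $f$ on the left so that its mode becomes $(M_\alpha,s_f(M_\alpha))$. The conditional mode of the translate at $M_\theta$ is
$$s_f(M_\alpha)+M_\alpha s_f(M_{\theta-\alpha})=e_1\big[\sigma(\alpha)+\sigma(\theta-\alpha)\big]^T.$$
This agrees with $s_f(M_\theta)$ at $\theta=0$ and $\theta=\alpha$. For $\alpha\notin2\pi\mathbb Z$, Lemma III.2 gives $\sigma(\theta)=\sigma(\alpha)+\sigma(\theta-\alpha)$ for all $\theta$. For $\alpha\in2\pi\mathbb Z$, the identity holds by periodicity.

Thus $\sigma$ is additive and bounded, so $\sigma=0$. Hence $De_1=0$, and (2) gives $C_j(f)e_1=0$.

*2) Arbitrary members.* Let $g$ be any member, and let $g'$ be its sum over $\mathcal U$. Since $\sum_{U\in\mathcal U}U=0$, the gradient of $g'$ vanishes at $(I_3,0)$. Since $g'$ is bounded below, $g'+kf_0$ has regular mode $(I_3,0)$ for large $k$. Applying step 1 to this member and to $f_0$ gives
$$4e_1^TC_j(g)e_1=e_1^TC_j(g')e_1=0.$$
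Conjugating $g$ by rotations yields $u^TC_j(g)u=0$ for all $u\in\mathbb R^3$. Applying this to the members $g(RR_0,Y+Y_0)$ shows that, for all $R,Y,u$,
$$\frac{d}{d\theta}\,u^T\nabla_{y_j}g(\exp(\theta u^\wedge)R,Y)=0.\tag{B1}$$

Fix $Y$, and put $v(R)=\nabla_{y_j}g(R,Y)$. By (B1), the vector field $v(R)^\wedge R$ has a constant inner product with the velocity of each geodesic of the bi-invariant metric. It is therefore a Killing field. On a connected three-dimensional Riemannian manifold, these fields form a space of dimension at most six [13]. The functions $a+Rb$ with $a,b\in\mathbb R^3$ already give six independent solutions, so
$$\nabla_{y_j}g(\cdot,Y)\in\mathcal K:=\{R\mapsto a+Rb\}.\tag{B2}$$

*3) Integration.* Let $A_{jk}=\partial_{y_k}\nabla_{y_j}g$. Differentiating (B2) gives $A_{jk}=\alpha_{jk}(Y)+R\beta_{jk}(Y)$ for some $3\times3$ matrices $\alpha_{jk},\beta_{jk}$.

The constant $1$ and the entries of $R$ are linearly independent on $SO(3)$, so identities that are affine in $R$ extend to all matrices. Thus $A_{jk}=A_{kj}^T$ implies $R\beta_{jk}=\beta_{kj}^TR^T$ for every $R\in\mathbb R^{3\times3}$. Taking $R=uv^T$ shows that $\beta_{jk}^Tv$ is parallel to every $u\ne0$. Hence $\beta_{jk}=0$.

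Next apply (B2) to the member obtained from $g$ by replacing $y_k$ with $y_k+\lambda Rb$, and differentiate at $\lambda=0$. This gives $\alpha_{jk}Rb=a'+Rb'$ for some $a',b'$. Taking $R=0$ and then $R=ub^T$ with $b\ne0$ shows that $\alpha_{jk}=S_{jk}(Y)I_3$ for a scalar $S_{jk}(Y)$.

Let $y_{j\mu}$ denote the components of $y_j$. For any $l,\mu$, choose $\nu\ne\mu$. Then
$$\frac{\partial S_{jk}}{\partial y_{l\mu}}=\frac{\partial}{\partial y_{j\nu}}\,\frac{\partial^2g}{\partial y_{l\mu}\,\partial y_{k\nu}}=0,$$
so $S$ is constant. Together with (B2) at $Y=0$, this gives
$$g(R,Y)=\tfrac12\operatorname{tr}(YSY^T)+\operatorname{tr}\big[(a+Rb)^TY\big]+g(R,0)$$
for some $a,b\in\mathbb R^{3\times n}$. Compactness of the sublevel sets forces $S\succ0$. Completing the square gives (9) with $\phi=\bar g$, which belongs to $\mathcal Q$ by (W3). ∎

## References

[1] T. Lee, "Bayesian attitude estimation with the matrix Fisher distribution on SO(3)," *IEEE Trans. Autom. Control*, vol. 63, no. 10, pp. 3377–3392, 2018.

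[2] S. Wang, H. Gui, and R. Zhong, "On fast attitude filtering using matrix Fisher distributions with stability guarantee as an observer," arXiv:2509.17827, 2025.

[3] W. Wang and T. Lee, "Matrix Fisher–Gaussian distribution on $SO(3)\times\mathbb R^n$ and Bayesian attitude estimation," *IEEE Trans. Autom. Control*, vol. 67, no. 5, pp. 2175–2191, 2022.

[4] J. Chen, L. Yang, Y. Li, D. Campolo, and C. Mostajeran, "Wrench-based Bayesian pose estimation via matrix Fisher–Gaussian inference," arXiv:2607.07306, 2026.

[5] S. Wang, H. Gui, and R. Zhong, "A class of Bayesian conjugate distributions on $SE_n(3)$ for motion estimation," arXiv:2611.16822, 2026.

[6] C. Holmes, F. Dümbgen, and T. D. Barfoot, "On semidefinite relaxations for matrix-weighted state-estimation problems in robotics," *IEEE Trans. Robot.*, 2024, arXiv:2308.07275.

[7] I. Gilitschenski, G. Kurz, S. J. Julier, and U. D. Hanebeck, "A new probability distribution for simultaneous representation of uncertain position and orientation," in *Proc. Int. Conf. Information Fusion*, 2014.

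[8] H. Hopf, "Ein topologischer Beitrag zur reellen Algebra," *Comment. Math. Helv.*, vol. 13, pp. 219–239, 1941.

[9] N. H. Kuiper, "Minimal total absolute curvature for immersions," *Invent. Math.*, vol. 10, pp. 209–238, 1970.

[10] J. A. Little and W. F. Pohl, "On tight immersions of maximal codimension," *Invent. Math.*, vol. 13, pp. 179–204, 1971.

[11] M. J. Prentice, "Orientation statistics without parametric assumptions," *J. Roy. Statist. Soc. B*, vol. 48, pp. 214–222, 1986.

[12] J. Milnor, *Topology from the Differentiable Viewpoint*, §4. Univ. Press of Virginia, 1965.

[13] S. Kobayashi and K. Nomizu, *Foundations of Differential Geometry*, vol. I, ch. VI. Interscience, 1963.
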